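\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\|#1\|_\infty}
\DeclareMathOperator{\erf}{erf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of the Berger--Besselink theorem on funnel cruise
control for vehicle platoons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Berger and Besselink on safety and
velocity bounds for heterogeneous vehicle platoons under decentralized funnel
control. We keep their assumptions on the vehicles, the leader and the initial
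state, and we allow all positive gains. The estimates follow from one fact,
used three times: a first-order lag does not amplify its input. We also observe
that their assumption on the masses is equivalent to a bound on the platoon
length. An example shows that the conclusion can fail without such a bound,
whatever the masses and gains.
\end{abstract}

\begin{IEEEkeywords}
vehicle platoons, funnel control, decentralized control, guaranteed safety,
string stability.
\end{IEEEkeywords}

\section{Introduction}\label{Sec:Intro}

\IEEEPARstart{V}{ehicles} that travel closely behind one another make good use
of the road~\cite{HedrTomi94}, but they leave little room for error. A
controller for such a platoon should therefore come with a proof of safety that
is easy to check and whose scope is clear.

Besides safety, one asks for string stability~\cite{SwarHedr96}: the response
to a perturbation should not grow from the front of the platoon to its rear.
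There are well-known obstructions. Linear predecessor-following control with
constant spacing amplifies disturbances~\cite{SeilPant04}, and imposing a
common rate of convergence on all vehicles can cause peaks in the velocities
and inputs which grow with the length of the platoon~\cite{JovaFowl08}.

Funnel control~\cite{IlchRyan02} and prescribed performance
control~\cite{BechRovi08} enforce error bounds by a feedback that becomes
singular at the boundary of the permitted region. These methods were applied to
a single follower in~\cite{BergRaue20} and to platoons in~\cite{VergBech18}.
Berger and Besselink~\cite{BergBess24} combined a funnel controller with a
constant headway term. Their main result \cite[Thm.~3.4]{BergBess24} assumes
bounded vehicle data, bounded velocity and acceleration of the leader,
admissible initial values and a condition on the ratios of consecutive masses.
It states that, for a sufficiently large headway gain, the distances stay in a
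prescribed corridor, and the velocities and inputs obey bounds independent of
the vehicle index and the platoon length. The later work~\cite{TrakBech26}
treats input constraints, with a different controller and a link-wise notion of
string stability.

The only proof of this theorem known to us is the original one. It estimates
velocities and funnel margins in a joint induction, with a separate argument
for the first vehicle. The closed-loop equations of two neighbors are inserted
into the derivative of the funnel error. This leads to a quadratic recursion
for the reciprocal margins, which is controlled by enlarging the gain several
times.

In this note we prove the theorem under the same assumptions and for all
positive gains. We write the distance barrier, the funnel force and the
velocity of each vehicle as states of first-order lags. The first lag bounds
distances and velocities without any information on the funnel margin. The
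second shows that the acceleration bound increases by at most a constant from
one vehicle to the next, and the margin follows. The third gives the velocity
estimate of~\cite{BergBess24}. The joint induction, the quadratic recursion and
the tuning of the gain are not needed.

One point concerns the scope of the theorem. The two inequalities which
\cite[Ass.~3.3]{BergBess24} imposes on the masses from an index $N_0$ on
contradict each other. The assumption therefore says exactly that the platoons
under consideration have fewer than $N_0$ vehicles, and we use it in this form.
Our constants depend on $N_0$. This cannot be avoided by any proof: we give
data satisfying the other assumptions for which the peak speed of vehicle~$i$
is at least $i/24$, for all masses and gains.

\subsection{Nomenclature}

We write $\N=\{1,2,\ldots\}$ and $\R_{\ge0}=[0,\infty)$. The symbol $\nrm{f}$
stands for the essential supremum of $|f|$ over the domain of~$f$. The space
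$L^\infty$ consists of the measurable $f:\R_{\ge0}\to\R$ with $\nrm{f}<\infty$,
and $W^{1,\infty}$ of those which are bounded and Lipschitz continuous.
Relations involving derivatives are meant almost everywhere. References to
\cite{BergBess24} are to its arXiv version.

\subsection{Vehicle dynamics}

We use the model of~\cite{BergBess24}. The leader has position
$x_0\in C^2(\R_{\ge0},\R)$ and velocity $v_0=\dot x_0$. The followers
$i=1,\ldots,N$ have masses $m_i>0$ and obey
\begin{equation}\label{eq:Sys}
\begin{aligned}
 \dot x_i&=v_i,\\
 m_i\dot v_i&=u_i-F_{i,g}(x_i)-F_{i,a}(t,x_i,v_i)-F_{i,r}(v_i)+d_i,
\end{aligned}
\end{equation}
with prescribed initial values $x_i(0)$, $v_i(0)$, inputs $u_i$ and
disturbances $d_i\in L^\infty$. Gravity, drag and smoothed rolling friction are
given by
\begin{align*}
 F_{i,g}(x)&=m_i\,g\sin\theta_i(x),\\
 F_{i,a}(t,x,v)&=\tfrac12\rho_i(t,x)\,C_{i,d}\,A_i\,|v|\,v,\\
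 F_{i,r}(v)&=m_i\,g\,C_{i,r}\erf(\alpha v),
\end{align*}
where $\theta_i$ is the road slope, $\rho_i$ is the air density, and $g$,
$C_{i,d}$, $C_{i,r}$, $A_i$, $\alpha$ are positive constants.

The assumptions of~\cite{BergBess24} are formulated for all $N\in\N$, and the
discussion there also applies them to platoons of bounded length. To cover both
readings, we let $N$ range over an arbitrary nonempty set $\cN\subseteq\N$. The
data of vehicle $i$ do not depend on~$N$.

\subsection{Control objective}

Given $0<d_{\min}<d_{\max}$, the distances are to satisfy
\begin{equation}\label{eq:corridor}
 d_{\min}<x_{i-1}(t)-x_i(t)<d_{\max}
\end{equation}
for all $t\ge0$ and $i=1,\ldots,N$. In addition, one seeks an estimate
$\nrm{v_i}\le C_1+C_2\nrm{v_0}$ with constants independent of $i$ and of
$N\in\cN$. This is the estimate behind the notion of practical velocity string
stability in~\cite{BergBess24}. Vehicle $i$ may measure only $x_{i-1}-x_i$,
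$v_i$ and $v_{i-1}-v_i$.

\subsection{Organization of the present paper}

Section~\ref{Sec:Contr} recalls the controller and introduces the variables of
the proof. Section~\ref{Sec:Main} contains the theorem and its complete proof.
The example in Section~\ref{Sec:Ex}, which the proof does not use, shows that
the bound on the length is necessary. Section~\ref{Sec:Concl} closes with an
open question.

\section{Decentralized control design}\label{Sec:Contr}

With $M:=d_{\max}-d_{\min}$, the controller of~\cite{BergBess24} is
\begin{equation}\label{eq:FC}
\boxed{
\begin{aligned}
 \xi_i&=x_i-x_{i-1}+d_{\min},\\
 w_i&=v_i-v_{i-1}-\frac1{\xi_i}-\frac1{M+\xi_i},\\
 u_i&=-k_1(v_i-v_{i-1})-k_2(\xi_i+\lambda v_i)-\frac{w_i}{\psi-|w_i|},
\end{aligned}}
\end{equation}
and its parameters are
\begin{equation}\label{eq:param}
\boxed{
\begin{aligned}
 &d_{\max}>d_{\min}>0,\qquad \lambda,k_1,k_2>0,\\
 &\psi\in W^{1,\infty}\ \text{ with }\ \mu:=\inf_{t\ge0}\psi(t)>0.
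\end{aligned}}
\end{equation}
The feedback is defined on the set $\cD$ of all
$(t,x,v)\in\R_{\ge0}\times\R^N\times\R^N$ at which
\[
 -M<\xi_i<0\quad\text{and}\quad |w_i|<\psi(t),\qquad i=1,\ldots,N.
\]
The first of these conditions is~\eqref{eq:corridor}.

The singular terms in~\eqref{eq:FC} are described by the maps
\begin{align*}
 h&:(-M,0)\to\R, & h(\xi)&=-\frac1\xi-\frac1{M+\xi},\\
 \phi&:(-1,1)\to\R, & \phi(r)&=\frac{r}{1-|r|}.
\end{align*}
Both are continuously differentiable bijections, with
\[
 h'(\xi)=\frac1{\xi^2}+\frac1{(M+\xi)^2}>0,\quad
 \phi'(r)=\frac1{(1-|r|)^2}>0.
\]
We work with the distance barrier $y_i$, the normalized error $r_i$ and the
funnel force $z_i$, defined by
\[
 y_i:=h(\xi_i),\quad r_i:=\frac{w_i}{\psi},\quad
 z_i:=\phi(r_i)=\frac{w_i}{\psi-|w_i|}.
\]
In particular,
\begin{equation}\label{eq:kin}
 \dot\xi_i=v_i-v_{i-1}=w_i-y_i.
\end{equation}
The idea of bounding such transformed errors, first for the kinematics and then
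for the dynamics, comes from prescribed performance control;
see~\cite{BechRovi08} and the proof of \cite[Thm.~1]{VergBech18}.

\section{Main result}\label{Sec:Main}

The hypotheses are those of \cite[Ass.~3.1--3.3]{BergBess24}; see
Remark~\ref{rem:print} for a misprint in the first of them.

\begin{assumption}\label{Ass1}
All $\theta_i$ and $\rho_i$ are continuous. There are
$\bar d,\bar m,\bar\rho>0$ such that, for all $N\in\cN$, $1\le i\le N$, $t\ge0$
and $x,v\in\R$,
\begin{gather*}
 |d_i(t)-F_{i,g}(x)-F_{i,r}(v)|\le\bar d,\\
 m_i\le\bar m,\qquad 0\le\tfrac12\rho_i(t,x)\,C_{i,d}\,A_i\le\bar\rho.
\end{gather*}
\end{assumption}

\begin{assumption}\label{Ass2}
The functions $v_0$ and $\dot v_0$ are bounded. There is $\delta>0$ such that,
for all $N\in\cN$ and $1\le i\le N$,
\begin{gather*}
 -M+\delta\le\xi_i(0)\le-\delta,\\
 |w_i(0)|\le\psi(0)-\delta,\qquad |v_i(0)|\le M/\lambda.
\end{gather*}
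\end{assumption}

\begin{assumption}\label{Ass3}
There are $N_0\in\N$ and $p,q\in(0,1)$ with $(1+p)q<1$ such that
\[
 |m_i-m_{i-1}|\le p\,m_i\quad\text{and}\quad m_i\le q\,m_{i-1}
\]
whenever $N\in\cN$ and $N_0\le i\le N$.
\end{assumption}

Increasing $N_0$ preserves the last assumption, so we take $N_0\ge2$.

By a solution of~\eqref{eq:Sys},~\eqref{eq:FC} we mean a locally absolutely
continuous map $(x,v):[0,\omega)\to\R^{2N}$, $0<\omega\le\infty$, with graph in
$\cD$, which takes the prescribed initial values and satisfies the equations.
It is maximal if no solution extends it to a longer interval. Solutions need
not be unique.

Our tool is the following standard property of a first-order lag. Its proof is
the usual invariance argument of funnel control, which is also used
in~\cite{BergBess24}.

\begin{lemma}\label{lem:lag}
Let $y:[0,\omega)\to\R$ be locally absolutely continuous with
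$\dot y=a\,(b-y)$, where $a$ is a nonnegative function and $b$ is an
essentially bounded function. Then $\nrm{y}\le\max\{|y(0)|,\nrm{b}\}$.
\end{lemma}

\begin{IEEEproof}
Call the right-hand side $c$. Suppose that $y(t_1)>c$, and let $t_0$ be the
last time before $t_1$ with $y(t_0)\le c$. Then $\dot y\le0$ on $(t_0,t_1)$, so
$y(t_1)\le c$, a contradiction. The same argument applies to $-y$.
\end{IEEEproof}

The next statement is \cite[Thm.~3.4]{BergBess24}, with an arbitrary $k_2>0$ in
place of a sufficiently large one.

\begin{theorem}\label{thm:main}
Fix any parameters~\eqref{eq:param} and let
Assumptions~\ref{Ass1}--\ref{Ass3} hold. For each $N\in\cN$, the
system~\eqref{eq:Sys},~\eqref{eq:FC} has a solution, and each solution has a
maximal extension. The maximal solutions $(x,v):[0,\omega)\to\R^{2N}$ satisfy,
for $i=1,\ldots,N$:
\begin{enumerate}
\item[(i)] $\omega=\infty$;
\item[(ii)] $v_i$ and $u_i$ have bounds independent of $i$ and $N$;
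\item[(iii)] for some $\eps_1,\eps_2>0$ independent of $i$ and $N$, and all
$t\ge0$,
\[
 -M+\eps_1\le\xi_i(t)\le-\eps_1,\quad |w_i(t)|\le\psi(t)-\eps_2;
\]
\item[(iv)] for any $\eps_2$ as in (iii), and with
$\gamma:=k_1/(k_1+\lambda k_2)$,
\[
 \nrm{v_i}\le\frac M\lambda
 +\frac1{\lambda k_2}\Big(\frac{\nrm{\psi}}{\eps_2}+\bar d\Big)
 +\gamma^i\nrm{v_0}.
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\textit{Step 1}: We bound the length and fix a solution. If some $N\in\cN$
satisfied $N\ge N_0$, then Assumption~\ref{Ass3} with $i=N_0$ would give
\begin{equation}\label{eq:mass}
 m_i\le q\,m_{i-1}\le q(1+p)\,m_i<m_i.
\end{equation}
Hence $N<N_0$ for all $N\in\cN$. Let $\underline m>0$ be the smallest of the
finitely many masses that occur.

The set $\cD$ is relatively open in $\R_{\ge0}\times\R^{2N}$ and contains the
initial point. On $\cD$, the closed-loop vector field is measurable in $t$,
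continuous in $(x,v)$ and bounded on compact sets. Under these conditions,
Carath\'eodory's theorem \cite[\S\,10, Thm.~XX]{Walt98} states that a solution
exists, that each solution has a maximal extension, and that the graph of a
maximal solution lies in no compact subset of~$\cD$.

Fix a maximal solution. Along it,
\begin{equation}\label{eq:CL}
\begin{aligned}
 m_i\dot v_i&=b_i-z_i,\\
 b_i&:=-k_1(v_i-v_{i-1})-k_2(\xi_i+\lambda v_i)-\sigma_iv_i+\eta_i,
\end{aligned}
\end{equation}
where $\sigma_i:=\frac12\rho_i(t,x_i)C_{i,d}A_i|v_i|$ and
$\eta_i:=d_i-F_{i,g}(x_i)-F_{i,r}(v_i)$. By Assumption~\ref{Ass1},
$0\le\sigma_i\le\bar\rho|v_i|$ and $|\eta_i|\le\bar d$. The functions $y_i$,
$r_i$, $z_i$ are locally absolutely continuous, since $h$ and $\phi$ are $C^1$
and $\psi\ge\mu$ is Lipschitz. None of the constants defined below depends on
$i$, $N$ or the solution.

\textit{Step 2}: We bound the distances and velocities. By~\eqref{eq:kin},
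\begin{equation}\label{eq:lag1}
 \dot y_i=h'(\xi_i)\,(w_i-y_i).
\end{equation}
Here $|w_i|<\psi$, and $y_i(0)$ is a difference of two numbers in
$(0,1/\delta]$. Lemma~\ref{lem:lag} gives
\[
 \nrm{y_i}\le Y:=\max\{1/\delta,\nrm{\psi}\}.
\]
Thus $\xi_i$ stays in the compact interval $h^{-1}([-Y,Y])$, which is contained
in $[-M+\eps_1,-\eps_1]$ for some $\eps_1>0$. From~\eqref{eq:kin}
and~\eqref{eq:lag1} we get
\[
 |v_i-v_{i-1}|\le2Y,\qquad |\dot y_i|\le4Y/\eps_1^2.
\]
Summing the first inequality along the platoon yields
\begin{equation}\label{eq:V}
 \nrm{v_i}\le\nrm{v_0}+2iY\le V:=\nrm{v_0}+2N_0Y,
\end{equation}
and consequently
\[
 \nrm{b_i}\le B:=2k_1Y+k_2(M+\lambda V)+\bar\rho V^2+\bar d.
\]

\textit{Step 3}: We bound the accelerations and funnel forces. Differentiating
$\psi r_i=v_i-v_{i-1}+y_i$ gives
\[
 \psi\dot r_i=\dot v_i-\dot v_{i-1}+c_i,\qquad c_i:=\dot y_i-r_i\dot\psi,
\]
where $\nrm{c_i}\le C:=4Y/\eps_1^2+\nrm{\dot\psi}$. Since
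$\dot z_i=\phi'(r_i)\dot r_i$, it follows from~\eqref{eq:CL} that
\[
 \dot z_i=\frac{\phi'(r_i)}{m_i\psi}\,
 \big(b_i+m_i(c_i-\dot v_{i-1})-z_i\big).
\]
Moreover, $|z_i(0)|\le\psi(0)/\delta\le Y^2$. If $\nrm{\dot v_{i-1}}<\infty$,
then Lemma~\ref{lem:lag} gives
\[
 \nrm{z_i}\le Y^2+B+m_i\big(C+\nrm{\dot v_{i-1}}\big),
\]
and so, by~\eqref{eq:CL},
\[
 \nrm{\dot v_i}\le\nrm{\dot v_{i-1}}+L,\qquad
 L:=C+(Y^2+2B)/\underline m.
\]
As $\dot v_0$ is bounded, induction shows that
$\nrm{\dot v_i}\le\nrm{\dot v_0}+iL$. Therefore $z_i=b_i-m_i\dot v_i$ satisfies
\[
 \nrm{z_i}\le Z:=B+\bar m\big(\nrm{\dot v_0}+N_0L\big).
\]

\textit{Step 4}: We deduce (i)--(iii). On $[0,\omega)$ we have $|v_i|\le V$,
$|u_i|\le B+Z$ and
\[
 \psi-|w_i|=\frac{\psi}{1+|z_i|}\ge\frac{\mu}{1+Z}=:\eps_2.
\]
Together with Step~2, this proves (ii) and (iii) on $[0,\omega)$. If $\omega$
were finite, the points $(t,x,v)$ with $0\le t\le\omega$ which satisfy the
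inequalities in (iii) would form a compact subset of $\cD$ containing the
graph. Step~1 excludes this, so $\omega=\infty$.

\textit{Step 5}: We prove (iv), by putting the velocity estimate of
\cite[Step~3b]{BergBess24} into the form of Lemma~\ref{lem:lag}. Let $\eps_2$
be any number as in (iii), so that $|z_i|\le\nrm{\psi}/\eps_2$, and set
\[
 R:=\frac M\lambda+\frac1{\lambda k_2}
 \Big(\frac{\nrm{\psi}}{\eps_2}+\bar d\Big).
\]
With $\kappa_i:=k_1+\lambda k_2+\sigma_i$, equation~\eqref{eq:CL} reads
\[
 \dot v_i=\frac{\kappa_i}{m_i}
 \Big(\frac{k_1v_{i-1}-k_2\xi_i-z_i+\eta_i}{\kappa_i}-v_i\Big).
\]
We have $\kappa_i\ge k_1+\lambda k_2$, $|k_2\xi_i+z_i-\eta_i|\le\lambda k_2R$
and $|v_i(0)|\le R$. Hence Lemma~\ref{lem:lag} gives
\[
 \nrm{v_i}\le\max\big\{R,\ \gamma\nrm{v_{i-1}}+(1-\gamma)R\big\}.
\]
The claim $\nrm{v_i}\le R+\gamma^i\nrm{v_0}$ is trivial for $i=0$ and now
follows by induction.
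\end{IEEEproof}

\begin{remark}\label{rem:mass}
By~\eqref{eq:mass}, Assumption~\ref{Ass3} forces $\cN$ to be finite; in
particular, it cannot hold for $\cN=\N$. Conversely, if $\cN$ is finite, it
holds for arbitrary masses with $N_0=1+\max\cN$ and $p=q=\frac12$. The
contraction argument in \cite[Step~3c]{BergBess24}, which deals with the
vehicles $i\ge N_0$, thus concerns an empty range of indices. Neither that
argument nor ours establishes string stability for arbitrarily long platoons.
\end{remark}

\begin{remark}\label{rem:const}
Taking $\cN=\{N\}$, we see that under Assumptions~\ref{Ass1} and~\ref{Ass2}
alone every finite platoon is safe for all positive gains. The margin $\eps_1$
depends only on $M$, $\delta$ and $\nrm{\psi}$. As in~\cite{BergBess24}, the
margin $\eps_2$, and with it the offset in (iv), also depends on the gains, the
vehicle data, $\nrm{v_0}$ and $\nrm{\dot v_0}$. If all constants other than
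$N_0$ are fixed, including $\underline m$, the proof gives $V=O(N_0)$ and
$1/\eps_2=O(N_0^3)$.
\end{remark}

\begin{remark}\label{rem:print}
In~\cite{BergBess24}, the first bound of Assumption~\ref{Ass1} is printed as
$|F_{i,g}(x)+F_{i,r}(x)+d_i(t)|\le\bar d$. We have written it with the sign and
the argument dictated by~\eqref{eq:Sys}, which is how it is used there. The
theorem as printed follows as well. Indeed, by~\eqref{eq:mass} only finitely
many vehicles occur, and their $F_{i,g}$, $F_{i,r}$, $d_i$ are bounded. So our
bound holds with some $\bar d'\ge\bar d$, and the difference $\bar d'-\bar d$
is absorbed in (iv) by choosing a smaller~$\eps_2$.
\end{remark}

\section{Example}\label{Sec:Ex}

We show that the bound on the length obtained in Step~1 is indispensable. The
corridor and the funnel are those of the simulations in~\cite{BergBess24}. The
mechanism is the peaking phenomenon of~\cite{JovaFowl08}: the funnel forces
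every gap to open by a fixed amount within a fixed time, and these
displacements add up along the platoon.

\begin{proposition}\label{prop:ex}
Let $d_{\min}=2$, $d_{\max}=15$, $\psi(t)=1+e^{-2t}$ and
\[
 x_0\equiv0,\qquad x_i(0)=-\tfrac52\,i,\qquad v_i(0)=0.
\]
Then Assumption~\ref{Ass2} holds for $\cN=\N$ with $\delta=\frac2{25}$. For any
$N$, any vehicles satisfying Assumption~\ref{Ass1} and any
$\lambda,k_1,k_2>0$, each maximal solution of~\eqref{eq:Sys},~\eqref{eq:FC} is
global and satisfies
\[
 \nrm{v_i}\ge i/24,\qquad i=1,\ldots,N.
\]
\end{proposition}

\begin{IEEEproof}
We have $M=13$, $\xi_i(0)=-\frac12$ and
$w_i(0)=h(-\frac12)=2-\frac2{25}=\psi(0)-\delta$, which verifies
Assumption~\ref{Ass2}. Maximal solutions are global by Theorem~\ref{thm:main}
with $\cN=\{N\}$. Whenever $t\ge1$ and $\xi_j(t)\ge-\frac23$,
equation~\eqref{eq:kin} gives
\[
 \dot\xi_j(t)<\psi(1)-h(-\tfrac23)
 <\tfrac87-\tfrac32+\tfrac3{37}<-\tfrac14.
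\]
So $\xi_j$ cannot cross the level $-\frac23$ upwards after time~$1$. If
$\xi_j(4)>-\frac23$, then $\xi_j\ge-\frac23$ on all of $[1,4]$, and hence
$\xi_j(4)<\xi_j(1)-\frac34<-\frac34$, a contradiction. Thus
$\xi_j(4)-\xi_j(0)\le-\frac16$ for every $j$. Since $v_0=0$,
\[
 \int_0^4v_i(t)\,\mathrm{d}t
 =\sum_{j=1}^i\big(\xi_j(4)-\xi_j(0)\big)\le-\frac i6,
\]
and the claim follows.
\end{IEEEproof}

Every bounded sequence of positive masses satisfies Assumption~\ref{Ass1} with
$\cN=\N$, for instance on a flat road, with $d_i=0$, constant air density and
common values of $C_{i,d}$, $C_{i,r}$, $A_i$. For these data and any fixed
gains, assertion (ii) fails as soon as $\cN$ is infinite. So does (iii),
because a common margin $\eps_2$ would bound the velocities by Step~5.
Consequently, Assumption~\ref{Ass3} cannot be replaced by any condition on the
masses alone that admits a bounded infinite sequence. The example also shows
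that the linear growth in~\eqref{eq:V} has the correct order.

\section{Conclusion}\label{Sec:Concl}

The theorem of Berger and Besselink follows, under its original assumptions and
for all positive gains, from three applications of the bound for a first-order
lag. Its assumption on the masses amounts to a bound on the platoon length.
This bound plays no role in the safety margin $\eps_1$, but the uniform
velocity estimate can fail without it. We leave open for which smaller classes
of initial states, leader trajectories and funnels the
controller~\eqref{eq:FC} yields velocity bounds that are uniform over all
lengths.

\end{document}
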